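# Almost Everywhere Convergence of Wavelet Regression with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares projections of a regression function onto a wavelet sieve converge in the mean for every design distribution. We ask whether they also converge almost everywhere, as they do for the Haar wavelet. For every continuous, compactly supported orthonormal scaling function the answer depends on the dimension. On the line, Doob's maximal inequality holds with a constant independent of the design. In higher dimensions the projections converge almost everywhere if the design has a density. However, for a suitable singular design the projections of a continuous function are unbounded at almost every point. As an application, we show that the usual choices of the resolution level do not make the multivariate wavelet estimate universally pointwise consistent.

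*AMS Subject Classification:* Primary: 62G08, 42C40; Secondary: 42B25, 62G20.

## 1 Introduction

Let $\{(X(s),Y(s)):s\in\mathbb Z^N\}$ be a random field with values in $\mathbb R^d\times\mathbb R$ and equal marginal distributions. Write $\mu$ for the law of $X(s)$ and $m(x)=\mathbb E[Y(s)\mid X(s)=x]$ for the regression function. Krebs [12] estimates $m$ by least squares over the spaces $U_0\subseteq U_1\subseteq\cdots$ of a multiresolution analysis, with $\mu$ unknown and possibly singular. This generality rests on his Theorem 3.3, by which compactly supported tensor product wavelets are dense in $L^p(\mu)$, $1\le p<\infty$, for every $\mu$. Hence the $L^2(\mu)$-orthogonal projections $P_jm$ of $m$ onto the $U_j$ always converge to $m$ in the mean.

The simulations in [12] use the Haar function and the Daubechies function D4. For the first, $(P_jm)$ is a martingale, so it also converges $\mu$-almost everywhere, whatever $\mu$ is. We ask whether this remains true for D4 and the other continuous wavelets. Since $P_jm(x)$ is the large-sample limit of the level-$j$ estimate at $x$, the question is whether the bias vanishes at a typical design point.

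Distribution-free pointwise results are classical for local averaging estimates, see [6] and [7, Chapter 25]. For projections, the known results usually restrict the measure. Almost everywhere convergence for Lebesgue measure is proved in [10] for wavelets and in [16] for splines with arbitrary knots; see [18] for a recent approach through kernel majorants. Sup-norm bounds for spline and wavelet projections are given in [8], [2] and [11] for densities bounded away from zero and infinity. Doubling measures are treated in [1].

Arbitrary measures have been studied for spaces whose elements can be chosen separately on each cell of a partition. Examples are the piecewise polynomials of [17] and the matrix-weighted martingales of [3] and [15], which satisfy a Doob inequality. Continuous wavelets overlap, so the value of $P_jm$ on one cell can depend on distant cells. We know of no earlier almost everywhere result that covers this situation for a general measure.

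We obtain three answers.

- For $d=1$ there is a maximal inequality whose constant depends on the wavelet alone.
- For any $d$, convergence holds as soon as $\mu$ has a density. No bound or regularity of the density is needed.
- For $d\ge2$, every continuous scaling function admits a design and a continuous regression function for which the projections diverge almost everywhere.

The dimension enters for a geometric reason. On the line, an element of $U_j$ can be cut off a few levels later at a place where it is large. In the plane, a cut may have to cross the zero set of the function. Heavy mass on this zero set makes the function rigid over arbitrarily many levels. We use such rigid pieces to reproduce a square-grid Dirichlet problem inside the regression problem, and then let a crack grow through the grid.

Section 2 contains the notation and the results on projections. Section 3 transfers them to the least-squares estimate, and Section 4 gives examples. The proofs are in Section 5. Appendix A contains the form of the matrix-weighted Doob inequality which we need, and Appendix B verifies our standing condition for orthonormal wavelets.

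## 2 Wavelet Projections for an Arbitrary Design

### 2.1 Notation and Definitions

We fix a scaling function with the following properties.

**Condition 2.1.** The function $\varphi\colon\mathbb R\to\mathbb R$ is continuous and vanishes outside $[0,A]$, where $A\in\mathbb N$. Moreover:

(a) $\varphi$ is a finite linear combination of the functions $\varphi(2\,\cdot-k)$, $k\in\mathbb Z$, and $\sum_k\varphi(\cdot-k)=1$;

(b) $\varphi,\varphi(\cdot+1),\dots,\varphi(\cdot+A-1)$ are linearly independent on every open subinterval of $(0,1)$.

Continuity and (a) force $A\ge2$. Every continuous, compactly supported orthonormal scaling function satisfies the condition, up to its sign and an integer shift (Example 4.1).

Let $\Phi=\varphi\otimes\dots\otimes\varphi$ on $\mathbb R^d$. For $j\ge0$, the *basis functions of level $j$* are $\Phi(2^j\cdot-\gamma)$, $\gamma\in\mathbb Z^d$, and $U_j$ is the space of their finite linear combinations. We use the symbol $U_j$ in every dimension.

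The *cells of level $j$* are the closed cubes $2^{-j}(\gamma+[0,1]^d)$. A basis function is *active* on a set if it does not vanish identically there. Exactly $A^d$ basis functions of level $j$ are active on a cell of that level, and (b) gives the following property.

**(L)** If $g\in U_j$ vanishes on a non-empty open subset of a cell of level $j$, then its coefficients at all basis functions active on that cell are zero.

For a Borel probability measure $\mu$ on $\mathbb R^d$, let $P_j=P_j^\mu$ be the orthogonal projection of $L^2(\mu)$ onto the closure of $U_j$. On a bounded set, $U_j$ is finite-dimensional, so $P_jf$ agrees there $\mu$-a.e. with an element of $U_j$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $\lambda^d$ for Lebesgue measure.

### 2.2 Convergence and Divergence

The first result says that on the line the projections obey Doob's $L^2$-inequality.

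**Theorem 2.2.** *Let $d=1$. There is a constant $C_\varphi$, depending only on $\varphi$, such that for every probability measure $\mu$ and every $f\in L^2(\mu)$*
$$\Big\|\sup_{j\ge0}|P_jf|\Big\|\le C_\varphi\|f\|.\tag{2.1}$$
*In particular, $P_jf\to f$ $\mu$-almost everywhere.*

In higher dimensions, convergence can fail only on the singular part of the design.

**Theorem 2.3.** *Let $d\ge1$, let $\mu$ be a probability measure and let $f\in L^2(\mu)$. Then $P_jf\to f$ almost everywhere with respect to the absolutely continuous part of $\mu$.*

Let $K_d(J)$ be the smallest constant such that $\|\max_{j\le J}|P^\mu_jf|\|\le K_d(J)\|f\|$ for all $\mu$ on $\mathbb R^d$ and all $f\in L^2(\mu)$. By Theorem 2.2, $K_1$ is bounded.

**Theorem 2.4.** *Let $d\ge2$.*

*(i) There are constants $c_\varphi,C>0$ such that $c_\varphi\sqrt{\log J}\le K_d(J)\le C\log J$ for all $J\ge2$.*

*(ii) There are a compactly supported probability measure $\mu$ and a continuous function $m\colon\mathbb R^d\to[-1,1]$ such that*
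$$\limsup_{j\to\infty}|P_jm(x)|=\infty\qquad\text{for $\mu$-almost every }x.$$

The spaces $U_j$ are prescribed in this theorem; only $\mu$ and $m$ are constructed. The measure in (ii) is singular by Theorem 2.3. The upper bound in (i) holds for any increasing sequence of orthogonal projections. We do not know the exact order of $K_d(J)$.

## 3 Pointwise Consistency of Linear Wavelet Regression

### 3.1 The Estimation Procedure

The data are observed on $I_n=\{1,\dots,n\}^N$. Let $\alpha(k)$ be the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over events $B,B'$ determined by the field on two index sets at maximum-norm distance at least $k$.

**Condition 3.1.** The pairs $(X(s),Y(s))$ have a common law, $\mathbb E|Y(s)|^3<\infty$, and $\alpha(k)\le c_0e^{-c_1k}$ for some $c_0,c_1>0$.

Given levels $j(n)$ and truncation heights $\rho_n\to\infty$, let
$$m_n\in\operatorname*{arg\,min}_{g\in U_{j(n)}}\sum_{s\in I_n}\big(Y(s)-g(X(s))\big)^2,\qquad \hat m_n=\max(-\rho_n,\min(m_n,\rho_n)).$$
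This is the estimate of [12]. There the translations are also confined to a growing box, which makes no difference for large $n$ when $\mu$ has compact support.

### 3.2 Consistency and Inconsistency

**Theorem 3.2.** *(a) Assume Condition 3.1. Let $\mu$ have compact support, and suppose that $d=1$ or that $\mu$ has a Lebesgue density. There is a sequence $j^*(n)\to\infty$ such that, whenever $j(n)\to\infty$ and $j(n)\le j^*(n)$, almost surely $\hat m_n(x)\to m(x)$ for $\mu$-almost every $x$.*

*(b) Let $d\ge2$ and let $(j(n))$ take every sufficiently large integer value. Then $\mu$ and $m$ in Theorem 2.4(ii) can be chosen with the following property. For every field which satisfies Condition 3.1 and has design $\mu$ and regression function $m$, almost surely*
$$\limsup_{n\to\infty}|\hat m_n(x)|=\infty\qquad\text{for $\mu$-almost every }x.$$

The sequence $j^*$ in (a) depends on the law of the field; we do not claim a distribution-free choice. In (b) the levels may grow arbitrarily slowly, and the data may be independent and free of noise.

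## 4 Examples of Application

**Example 4.1 (Admissible scaling functions).** Let $\varphi$ be a real, continuous, compactly supported orthonormal scaling function with $\int\varphi=1$. After an integer shift it satisfies Condition 2.1. Part (a) is standard [4]. Part (b) is the local linear independence which goes back to [13] and [14]; a proof is included in Appendix B. This covers D4 and all higher Daubechies functions. The cardinal B-splines of degree at least one satisfy the condition too, since on a cell their active translates form a basis of the polynomials of that degree.

**Example 4.2 (Haar versus D4).** Consider a bivariate problem and the rule $2^{j(n)}\le|I_n|^{1/(d+2r)}<2^{j(n)+1}$ of [12, Corollary 3.6], where $0<r\le1$. This rule takes every large level. By Theorem 3.2(b), the D4 estimate is almost everywhere unbounded for some design and some continuous $m$. The Haar projections of the same $m$ converge uniformly on a set of full measure.

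This $m$ cannot be Hölder continuous. For a Hölder function of order $r$ and compactly supported $\mu$, comparison with $\sum_\gamma m(2^{-j}\gamma)\Phi(2^j\cdot-\gamma)$ gives $\|m-P_jm\|=O(2^{-rj})$. Then $\sum_j|m-P_jm|^2$ is finite $\mu$-a.e.

## 5 Proofs of the Results in Section 2 and Section 3

We begin on the line. The plan is to compare $P_j$ with projections which act separately on blocks of cells.

**Proof of Theorem 2.2.** The restrictions of $U_0$ to $[0,1]$ form a finite-dimensional space of continuous functions. By (L), equivalence of norms, equicontinuity and scaling, there are $\Lambda\ge1$ and $\eta>0$, depending only on $\varphi$, with the following properties. If $g\in U_j$, if $M$ is a cell of level $j$ and if $S=\max_M|g|$, then
$$\text{every sub-sum of the basis expansion of $g$ is bounded by $\Lambda S$ on $M$,}\tag{5.1}$$
$$|g|\ge S/2\text{ on a subinterval of $M$ of length }\eta2^{-j}.\tag{5.2}$$

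*Step 1: blocks.* For $\sigma\in\{0,1\}$, partition $\mathbb R$ into the half-open intervals with endpoints
$$2^{-j}\big(6Ak+2A\sigma(-1)^j\big),\qquad k\in\mathbb Z.$$
We call them the *blocks* of level $j$. For fixed $\sigma$ these partitions are nested; this is the well-known one-third trick. Each block consists of $6A$ cells, and its *core* is the union of the middle $4A$ cells. Let $C_j^\sigma$ be the union of the cores. The endpoints of the two partitions are at least $2A2^{-j}$ apart, so $C_j^0\cup C_j^1=\mathbb R$.

Fix $\sigma$ and omit it from the notation. Let $H_j$ be the space of functions in $L^2(\mu)$ which agree on each block of level $j$ with some element of $U_j$. Let $Q_j$ be the orthogonal projection onto $H_j$. The $H_j$ increase and have dimension at most $7A$ on each block. Proposition A.1 therefore gives
$$\Big\|\sup_j|Q_jf|\Big\|\le(2+14A)^{7A}\|f\|.\tag{5.3}$$

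Put $r_j=Q_jf-P_jf$. Since $U_j\subseteq H_j$, we have $r_j\in H_j$, $r_j\perp U_j$ and $\|r_j\|\le\|f\|$. Choose an integer $c$, depending only on $\varphi$, such that every interval of length $\eta2^{-j}$ contains at least $16\Lambda^2$ blocks of level $j+c$. Set
$$a_j=\|1_{C_j}r_j\|,\qquad\delta_j=\|r_{j+c}-r_j\|.$$
Both $(Q_jf)$ and $(P_jf)$ have orthogonal increments, so $\sum_j\delta_j^2\le4c\|f\|^2$. We shall prove
$$a_j\le\tfrac12a_{j+c}+\tfrac32\delta_j.\tag{5.4}$$

*Step 2: cutting off.* Let $B$ be a block of level $j$, and let $g\in U_j$ agree with $r_j$ $\mu$-a.e. on $B$. Let $M$ be the leftmost cell of $B$ and put $S=\max_M|g|$. By (5.2), $M$ contains at least $16\Lambda^2$ blocks of level $j+c$ on which $|g|\ge S/2$. Among their cores, let $Z$ be one of least $\mu$-measure. Then
$$\Lambda^2S^2\mu(Z)\le\frac14\int_{M\cap C_{j+c}}r_j^2\,d\mu.\tag{5.5}$$
Define $S'$ and $Z'$ in the same way from the rightmost cell of $B$.

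Expand $g$ at level $j+c$, and let $\psi_B$ be the sum of those terms whose supports lie in the convex hull of $Z\cup Z'$. Then $\psi_B$ vanishes outside this hull. Both $Z$ and $Z'$ are longer than the support of a term. Hence $\psi_B=g$ on the open interval $G_B$ between $Z$ and $Z'$, and this interval contains the core of $B$. By (5.1) at level $j+c$, we have $|\psi_B|\le\Lambda S$ on $Z$ and $|\psi_B|\le\Lambda S'$ on $Z'$.

Now sum over any finite family of blocks, and put
$$\psi=\sum_B\psi_B,\qquad u^2=\sum_B\int_{G_B}r_j^2\,d\mu,\qquad z^2=\Lambda^2\sum_B\big(S^2\mu(Z)+S'^2\mu(Z')\big).$$
Then $\langle r_j,\psi\rangle\ge u^2-z^2$ and $\|\psi\|\le u+z$. Moreover, $\psi\in U_{j+c}$ is orthogonal to $r_{j+c}$. Thus
$$u^2-z^2\le\langle r_j-r_{j+c},\psi\rangle\le\delta_j(u+z),$$
and so $u\le z+\delta_j$. By (5.5),
$$z\le\tfrac12\|1_{C_{j+c}}r_j\|\le\tfrac12(a_{j+c}+\delta_j).$$
Letting the family exhaust all blocks proves (5.4).

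*Step 3: conclusion.* The $a_j$ are bounded, so iteration of (5.4) yields $a_j\le\frac32\sum_{l\ge0}2^{-l}\delta_{j+lc}$. Hence $(\sum_ja_j^2)^{1/2}\le6\sqrt c\,\|f\|$. Since the two families of cores cover the line,
$$\sup_j|P_jf|\le\sum_{\sigma=0}^1\Big[\sup_j|Q^\sigma_jf|+\Big(\sum_j1_{C_j^\sigma}|r_j^\sigma|^2\Big)^{1/2}\Big].$$
Together with (5.3), this proves (2.1).

The union of the $U_j$ is dense in $L^2(\mu)$, because $\sum_kh(2^{-j}k)\varphi(2^j\cdot-k)\to h$ uniformly for continuous $h$ with compact support. For $g$ in this union we have $P_jg=g$ eventually. Therefore $\|\limsup_j|P_jf-f|\|\le(C_\varphi+1)\|f-g\|$, and the right-hand side can be made arbitrarily small. ∎

**Proof of Theorem 2.3.** Let $\omega$ be the density of the absolutely continuous part of $\mu$. The cubes $N_j(x)=2^{-j}(\lfloor2^jx\rfloor+[0,A]^d)$ contain $x$ and decrease in $j$. Apply equicontinuity to the finite-dimensional space of restrictions of $U_0$ to $[0,A]^d$, taken modulo constants. This gives an integer $c$ such that
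$$\operatorname{osc}(g,N_{j+c}(x))\le\tfrac12\operatorname{osc}(g,N_j(x))\qquad(g\in U_j),\tag{5.6}$$
where osc denotes the maximum minus the minimum. Put
$$\varepsilon_j(x)=2^{jd}\int_{N_j(x)}(P_{j+c}f-P_jf)^2\,d\mu.$$
Then $\int\sum_j\varepsilon_j\,d\lambda^d\le c(A+1)^d\|f\|^2$, so $\varepsilon_j\to0$ $\lambda^d$-a.e.

By this and the Lebesgue differentiation theorem, $\omega\lambda^d$-almost every $x$ satisfies $\omega(x)>0$, $\varepsilon_j(x)\to0$ and
$$2^{jd}\,\big|\mu-\omega(x)\lambda^d\big|(N_j(x))\to0,\qquad 2^{jd}\,\big|f\mu-f(x)\omega(x)\lambda^d\big|(N_j(x))\to0,\tag{5.7}$$
where $|\cdot|$ is the total variation measure. Fix such an $x$. By (5.7) and equivalence of norms, for all large $j$,
$$\max_{N_j(x)}g^2\le\frac{C\,2^{jd}}{\omega(x)}\int_{N_j(x)}g^2\,d\mu\qquad(g\in U_j).\tag{5.8}$$
Thus $P_jf$ has a unique representative $g_j$ on $N_j(x)$ among the restrictions of $U_j$. There are only countably many cubes, so after discarding a $\mu$-null set we may assume $P_jf(x)=g_j(x)$.

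By (5.8) at level $j+c$, the maximum of $|g_{j+c}-g_j|$ on $N_{j+c}(x)$ tends to zero. Let $O_j=\operatorname{osc}(g_j,N_j(x))$. Then (5.6) gives $O_{j+c}\le O_j/2+o(1)$, whence $O_j\to0$.

Finally, $\Phi_j=\Phi(2^j\cdot-\lfloor2^jx\rfloor)$ is supported in $N_j(x)$ and belongs to $U_j$. Hence
$$2^{jd}\int g_j\Phi_j\,d\mu=2^{jd}\int f\Phi_j\,d\mu.$$
We have $\int\Phi\,d\lambda^d=1$. By (5.7), the left-hand side is $g_j(x)(\omega(x)+o(1))+o(1)$, and the right-hand side tends to $f(x)\omega(x)$. So $g_j(x)\to f(x)$. ∎

We turn to Theorem 2.4. It suffices to treat $d=2$. Indeed, the restriction of the $d$-dimensional $U_j$ to the plane $\mathbb R^2\times\{0\}$ is the two-dimensional $U_j$.

Let $(V,E)$ be a finite subgraph of the square lattice $\mathbb Z^2$. Orient each edge $e=(u,v)$ so that $v-u\in\{(1,0),(0,1)\}$, and put $\nabla a(e)=a_v-a_u$ for $a\in\mathbb R^V$. A *network of length $n$* is such a graph together with sets $V_1\subseteq\dots\subseteq V_n\subseteq V$. Let
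$$\mathcal G_i=\{\nabla a:\ a=0\text{ outside }V_i\}\subseteq\mathbb R^E,$$
and let $\Pi_i$ be the Euclidean projection onto $\mathcal G_i$. For $F\in\mathbb R^E$, write $|F|$ for the Euclidean norm and $M_e=\max_i|\Pi_iF(e)|$.

The next lemma discretizes the classical solution for a straight crack under anti-plane shear. Its gradient has an inverse square root singularity at the tip.

**Lemma 5.1.** *There is an absolute constant $c_2>0$ such that for every $n\ge64$ there are a network of length $n$ and a vector $F\ne0$ with $\sum_eM_e^2\ge c_2|F|^2\log n$.*

*Proof.* For $1\le t\le2$ and $z=x+\mathrm iy$, let
$$\Omega_t=\mathbb R^2\setminus\{(x,0):|x|\ge t\},\qquad u_t(x,y)=\operatorname{Re}\sqrt{t^2-z^2}-|y|,$$
with the principal square root. The function $u_t$ is continuous, vanishes outside $\Omega_t$ and tends to zero at infinity. Its gradient is locally square integrable and is $O(|z|^{-2})$ at infinity.

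Let $\mathcal E_t$ be the closure of $\nabla C_c^\infty(\Omega_t)$ in $L^2(\lambda^2;\mathbb R^2)$. For $\delta>0$, the function $\operatorname{sign}(u_t)(|u_t|-\delta)_+$ is Lipschitz with compact support in $\Omega_t$. Letting $\delta\to0$ shows that $\nabla u_t\in\mathcal E_t$. The first term of $u_t$ is harmonic in $\Omega_t$, so
$$\int\nabla u_t\cdot\nabla\psi\,d\lambda^2=2\int\psi(x,0)\,dx\qquad(\psi\in C_c^\infty(\Omega_t)).$$
The right-hand side does not depend on $t$. Hence $\nabla u_t$ is the projection of $\nabla u_2$ onto $\mathcal E_t$.

Let $t_i=1+i/n$ for $1\le i\le n$. For $1\le x\le2$ and $1/n\le y\le1/32$, choose $i$ with $|t_i-x|\le y$. Then $|t_i^2-z^2|\le8y$, and
$$|\nabla u_{t_i}(x,y)|\ge\frac{|z|}{|t_i^2-z^2|^{1/2}}-1\ge(8y)^{-1/2}-1\ge(32y)^{-1/2}.$$
Consequently
$$\int\max_i|\nabla u_{t_i}|^2\,d\lambda^2\ge\frac1{32}\log\frac n{32}.\tag{5.9}$$

Now let $1/h$ be a large integer, and triangulate $h\mathbb Z^2$ by parallel diagonals. Let $(V,E)$ be the box $\{\|v\|_\infty\le h^{-2}\}$ of the square lattice. Let $V_i$ consist of the $v$ for which the piecewise linear hat function at $hv$ has its support in $\Omega_{t_i}\cap(-1/h,1/h)^2$.

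For $F\in\mathbb R^E$, extended by zero, let $\iota F$ be the vector field which equals $(F_e,F_{e'})/h$ on the triangle with horizontal leg $e$ and vertical leg $e'$. Each edge is a leg of two triangles of area $h^2/2$, so $\iota$ is an isometry into $L^2(\lambda^2;\mathbb R^2)$. It maps $\mathcal G_i$ onto the span of the gradients of the hat functions indexed by $V_i$.

This span lies in $\mathcal E_{t_i}$. By nodal interpolation, it approximates every element of $\nabla C_c^\infty(\Omega_{t_i})$ as $h\to0$. Take $F=\iota^*\nabla u_2$. Then $\iota\Pi_iF$ is the projection of $\nabla u_2$ onto $\iota\mathcal G_i$, and therefore tends to $\nabla u_{t_i}$ in $L^2$. Moreover,
$$|F|^2\le\int|\nabla u_2|^2\,d\lambda^2,\qquad\int\max_i|\iota\Pi_iF|^2\,d\lambda^2\le\sum_eM_e^2.$$
The claim follows from (5.9) for small $h$. ∎

Next we construct a function of level $0$ which is determined by its zeros even among the functions of a much finer level $J\ge1$. Cells of level $J$ will be called *fine*. Put $L=4A$, $S=[0,L]^2$ and $K=[2A,2A+2^{-J}]$. The *skeleton* of $S$ is the H-shaped union of the leftmost column of fine cells, the rightmost column of fine cells and the row $[0,L]\times K$. We consider
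$$p=\sum_{k=1-A}^{L-1}p_k\varphi(\cdot-k),\qquad w=\sum_{k=0}^{L-A}w_k\varphi(\cdot-k),\qquad\chi=\sum_{k=-A}^{L}\varphi(\cdot-k).$$
Thus $w$ vanishes outside $(0,L)$, both $p$ and $\chi$ vanish outside $(-A,L+A)$, and $\chi=1$ on $[-1,L+1]$.

**Lemma 5.2.** *For every $J\ge1$ there are coefficients $p_k,w_k$ and an $\varepsilon>0$ with the following properties.*

*(i) On every subinterval of $[0,L]$, the functions $p$ and $w$ are linearly independent and $w$ is not constant.*

*(ii) Put $g(x,y)=p(x)w(y)-\varepsilon w(x)\chi(y)$. If $G\in U_J$ vanishes at all zeros of $g$ in the skeleton, then $G$ is a constant multiple of $g$ on the skeleton.*

*Proof.* The univariate space $U_J|_K$ has dimension $A$, and by (L) it equals $U_0|_K$. Choose $A-1$ interior points of $K$ whose evaluation functionals on this space are independent. By continuity, they have disjoint open neighbourhoods $K_1,\dots,K_{A-1}\subset K$, which we take to be intervals, such that any choice of one point from each has the same property. Choose also open intervals $K_-\subset(0,2^{-J})$ and $K_+\subset(L-2^{-J},L)$ on which $\varphi$ and $\varphi(\cdot-L+A)$, respectively, have no zeros.

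We require that $p$ and $w$ change sign in each of $K_1,\dots,K_{A-1}$, and that $p$ changes sign in $K_-$ and in $K_+$. This is possible. An $A$-dimensional space contains a non-zero element with integral zero over up to $A-1$ given intervals, and by (L) this element changes sign in each of them. Furthermore, the unit cells containing $K_-$, $K$ and $K_+$ involve disjoint sets of coefficients.

The sign requirements define a non-empty open set of coefficients. By (L) and $A\ge2$, property (i) fails only on finitely many proper algebraic subsets. So we can fix $p$ and $w$ satisfying all the requirements. Note that $w$ has no zeros in $K_\pm$. On $S$ we have $g(x,y)=p(x)w(y)-\varepsilon w(x)$. We prove (ii) under finitely many smallness conditions on $\varepsilon$, none of which involves $G$.

*The cell $K\times K$.* Choose $y_1,\dots,y_A\in K$ with independent evaluations and $w(y_l)\ne0$. Choose $x_0\in K$ with $p(x_0)\ne0$. For small $\varepsilon$, each of the functions $g(\cdot,y_l)$ and $g(x_0,\cdot)$ changes sign in every $K_i$, and $g(x_0,y_l)\ne0$. An element of $U_J|_K$ is determined up to a factor by one zero in each $K_i$. Hence, on $K$,
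$$G(\cdot,y_l)=a_l\,g(\cdot,y_l),\qquad G(x_0,\cdot)=a\,g(x_0,\cdot)$$
for some constants $a_l$ and $a$. Evaluation at $(x_0,y_l)$ gives $a_l=a$. So $D=G-ag$ vanishes on $K\times\{y_1,\dots,y_A\}$, and therefore on $K\times K$.

*Propagation.* Suppose that $D$ vanishes on a fine cell of the skeleton, and let $C'$ be the next cell in the same row or column. We show that $D$ vanishes on $C'$.

In the row, (L) gives $D(x,y)=r(x)q(y)$ on $C'$. Here $q\in U_J$, and $r$ is the one univariate basis function of level $J$ which is active for $C'$ but not for the previous cell. Choose a compact interval $I$ in the horizontal side of $C'$ on which $r$ and $p$ have no zeros. By (i), $(\varepsilon w/p)(I)$ is a non-degenerate interval. For small $\varepsilon$ it lies in $w(K)$, which is a neighbourhood of $0$. So there is a non-empty open set of $y\in K$ for which $g(x,y)=0$ has a solution $x\in I$. For these $y$ we get $q(y)=0$. By (L), $D=0$ on $C'$.

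In a column, $D(x,y)=q(x)r(y)$ on $C'$. Choose a compact interval $I$ in the vertical side of $C'$ on which $r$ and $w$ have no zeros. For small $\varepsilon$, the non-degenerate interval $(\varepsilon/w)(I)$ lies in $(p/w)(K_\pm)$, which is a neighbourhood of $0$. So $q$ vanishes on a non-empty open subset of the interval $K_\pm$ belonging to that column. Again $D=0$ on $C'$.

Every fine cell of the skeleton is reached from $K\times K$ by such steps. ∎

The following proposition places an arbitrary network inside the given wavelet spaces. From now on, $c$ is an integer with $2^c\ge4A$.

**Proposition 5.3.** *Take a network of length $n$ and positive numbers $s_e$, $e\in E$. There are distinct points $t_e\in\mathbb R^2$, and a finite set $Z$ containing none of them, such that*
$$\big\{(s_eG(t_e))_{e\in E}:\ G\in U_{ci},\ G|_Z=0\big\}=\mathcal G_i\qquad(1\le i\le n).\tag{5.10}$$

*Proof.* Apply Lemma 5.2 with $J=c(n+1)$. The set $Z$ will consist of three kinds of points.

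*Vertices.* For $v=(v_1,v_2)\in V$, let $S_v$ and $g_v$ be the translates of $S$ and $g$ by $L(v_1-v_2,v_1+v_2)$. The $S_v$ are black squares of a chessboard. The support of $g_v$ lies in the union of $S_v$ and four strips of width $A$ in the neighbouring white squares. In particular, $g_v$ vanishes on all other black squares.

Put into $Z$ finitely many zeros of $g_v$ from the skeleton of each $S_v$, chosen to impose the same linear conditions on $U_J$ as all these zeros together. By Lemma 5.2, every $G\in U_J$ vanishing at these points has *amplitudes* $a_v$ such that $G=a_vg_v$ on the skeleton of $S_v$.

*Edges.* For $e=(u,v)$, the square $S_v$ lies higher than $S_u$ and touches it at a corner. Consider the white square directly above $S_u$; it also shares a side with $S_v$. Let $W_e$ be its fine cell at the common corner. Let $\psi_e(x,y)=r(x)q(y)$ be the basis function of level $0$ whose support is the $A\times A$ subsquare of the white square at this corner. It vanishes on all black squares and on $W_{e'}$ for $e'\ne e$. Among the functions $g_{v'}$, only $g_u$ and $g_v$ are active on $W_e$.

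The cell $W_e$ shares a vertical side with a skeleton cell of $S_v$ and a horizontal side with a skeleton cell of $S_u$. Exactly one basis function of level $J$ is active on $W_e$ and on neither of these two cells. By (L), the elements of $U_J$ which vanish on both cells thus restrict to a one-dimensional space on $W_e$. This space is spanned by $\psi_e$. Hence a function $G\in U_J$ with amplitudes $a$ has the form
$$G=a_vg_v+a_ug_u+b\psi_e\qquad\text{on }W_e$$
for some $b\in\mathbb R$.

Choose a rectangle in the interior of $W_e$ on which $\psi_e$ has no zeros. On $W_e$, only the first term of $g_v$ and the second term of $g_u$ are present. Therefore, on this rectangle,
$$G(x,y)=\psi_e(x,y)\big(a_v\tilde p(x)+a_u\tilde q(y)+b\big).$$
Here $\tilde p$ is a non-zero multiple of the translate of $p$ divided by $r$, and $\tilde q$ is a non-zero multiple of $1/q$.

Both functions are continuous and non-constant. For $\tilde q$ this follows from (L), since a non-zero constant has $A\ge2$ non-zero active coefficients. If $\tilde p$ were constant, then by (L) the $A-1$ coefficients of $p$ whose basis functions straddle the relevant endpoint of $[0,L]$ would vanish. Then $p$ would be proportional to $w$ on the end cell of $[0,L]$, contrary to Lemma 5.2(i).

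Fix $t_e=(x_1,y_1)$ in the rectangle such that $\tilde p(x_1)$ and $\tilde q(y_1)$ are interior points of the respective ranges. For a sufficiently small $\kappa>0$, common to all edges, there is a point $z_e=(x_0,y_0)$ in the rectangle with
$$\tilde p(x_1)-\tilde p(x_0)=\frac{\kappa}{s_e\psi_e(t_e)}=\tilde q(y_0)-\tilde q(y_1).$$
Add $z_e$ to $Z$. The condition $G(z_e)=0$ determines $b$ and gives
$$s_eG(t_e)=\kappa(a_v-a_u).\tag{5.11}$$

*Release levels.* Put $V_0=\emptyset$, and let $i(v)$ be the largest $i\in\{0,\dots,n\}$ with $v\notin V_i$. In the coordinates of $S_v$, choose
$$z_v\in\big(2^{-ci(v)-1},\,2^{-ci(v)}\big)\times(1,2)\quad\text{with }g_v(z_v)\ne0.$$
This is possible by Lemma 5.2(i). Add $z_v$ to $Z$.

If $i\le i(v)$, a cell of level $ci$ containing $z_v$ also contains a fine cell of the left column of $S_v$. For $G\in U_{ci}$ with $G|_Z=0$, property (L) gives $G=a_vg_v$ on this larger cell. Evaluating at $z_v$, we obtain $a_v=0$. Together with (5.11), this proves the inclusion "$\subseteq$" in (5.10).

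For the converse, choose a basis function $\sigma_v$ of level $c(i(v)+1)$ with $\sigma_v(z_v)\ne0$. Its support has side length at most $2^{-ci(v)-2}$, so it lies inside $S_v$ and misses the skeleton. If $a$ vanishes outside $V_i$, then
$$G=\sum_{v\in V_i}a_v\Big(g_v-\frac{g_v(z_v)}{\sigma_v(z_v)}\sigma_v\Big)+\sum_eb_e\psi_e$$
belongs to $U_{ci}$ and has amplitudes $a$. It vanishes on all of $Z$ for suitable $b_e$. Now (5.11) gives "$\supseteq$". ∎

We replace the constraints by heavy atoms. In the situation of Proposition 5.3, let $Q=[-B,B]^2$, $B\in\mathbb N$, contain $Z$ and all $t_e$ in its interior. Choose a further finite set $Z'$ in the interior of $Q$, disjoint from these points, such that an element of $U_{cn}$ which vanishes on $Z'$ vanishes on $Q$. For $\tau>0$, let $\nu_\tau$ be the probability measure proportional to
$$\sum_es_e^2\delta_{t_e}+\tau\sum_{z\in Z}\delta_z+\tau^{-1}\sum_{z\in Z'}\delta_z.$$
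Given $F\in\mathbb R^E$, define $f(t_e)=F_e/s_e$ and $f=0$ elsewhere.

**Lemma 5.4.** *For all $e$ and $1\le i\le n$, we have $P^{\nu_\tau}_{ci}f(t_e)\to\Pi_iF(e)/s_e$ as $\tau\to\infty$.*

*Proof.* The projection $G_\tau$ minimizes
$$\sum_e(s_eG(t_e)-F_e)^2+\tau\sum_{z\in Z}G(z)^2+\tau^{-1}\sum_{z\in Z'}G(z)^2$$
over $U_{ci}$. By (5.10), the minimum is at most $|F-\Pi_iF|^2+O(1/\tau)$. In particular, $G_\tau|_Z\to0$. Put $\gamma_\tau=(s_eG_\tau(t_e))_e$. Subtracting from $G_\tau$ the image of $G_\tau|_Z$ under a fixed linear right inverse of $G\mapsto G|_Z$, we see from (5.10) that $\operatorname{dist}(\gamma_\tau,\mathcal G_i)\to0$. We also have $|\gamma_\tau-F|^2\le|F-\Pi_iF|^2+o(1)$. Pythagoras' theorem now gives $\gamma_\tau\to\Pi_iF$. ∎

**Proof of Theorem 2.4(i).** Apply Lemma 5.4 with $s_e=1$ to the network of Lemma 5.1. This gives $K_2(cn)^2\ge c_2\log n$ for $n\ge64$. Since $K_2$ is non-decreasing and at least $1$, the lower bound follows.

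The upper bound is the Rademacher–Menshov inequality [9]. It states that orthogonal functions $h_0,\dots,h_J$ satisfy
$$\Big\|\max_{j\le J}|h_0+\dots+h_j|\Big\|\le\big(2+\log_2(J+1)\big)\Big(\sum_j\|h_j\|^2\Big)^{1/2}.\qquad∎$$

To obtain a continuous regression function, we need a building block with bounded $f$.

**Lemma 5.5.** *For every $R\ge1$ there are a level $J$, a square $Q=[-B,B]^2$ with $B\in\mathbb N$, a finitely supported probability measure $\nu$ in the interior of $Q$, non-empty sets $T'\subseteq T\subseteq\operatorname{supp}\nu$ and a function $f$ such that:*

*(i) $|f|\le1_T$ and $\int f\,d\nu=0$;*

*(ii) $\nu(T\setminus T')\le\nu(T)/R$, and $\max_{j\le J}|P_j^\nu f|\ge R$ on $T'$;*

*(iii) an element of $U_J$ which vanishes on $\operatorname{supp}\nu$ vanishes on $Q$.*

*Proof.* Take the network of Lemma 5.1 with $c_2\log n\ge4R^2+8R^3$, and let $E'=\{e:M_e>2R|F_e|\}$. Then $\sum_{E'}M_e^2\ge8R^3|F|^2$. On $E'$ put $s_e=M_e/(2R)$, so that $s_e>|F_e|$ and $\sum_{E'}s_e^2\ge2R|F|^2$. Off $E'$ choose $s_e>|F_e|$ with $\sum_{E\setminus E'}s_e^2\le2|F|^2$.

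Add a disjoint translate of the network, carrying the same $s_e$ and the vector $-F$, and include the copy of $E'$ in $E'$. Then $\sum_es_eF_e=0$. Let $J=cn$, $T=\{t_e:e\in E\}$ and $T'=\{t_e:e\in E'\}$. Since $M_e/s_e=2R$ on $E'$, Lemma 5.4 shows that $\nu=\nu_\tau$ has the required properties for large $\tau$. ∎

As in the classical constructions of divergent orthogonal series [9], we now superpose independent blocks.

**Proof of Theorem 2.4(ii).**

*Step 1: the function.* For $l=1,2,\dots$, take the objects of Lemma 5.5 with $R=4^l$. Repeat them $N_l$ times, where $(1-\nu(T))^{N_l}\le4^{-l}$, and call these repetitions *stage $l$*. List all stages in order, which gives objects $J_i,B_i,Q_i,\nu_i,T_i,T_i',f_i$ for $i\ge1$. Let $\xi=(\xi_i)$ have law $\bigotimes_i\nu_i$ on the compact space $\Xi=\prod_i\operatorname{supp}\nu_i$.

For $i$ in stage $l$, put $\theta_i=2^{-l}$ if $\xi_{i'}\notin T_{i'}$ for all earlier indices $i'$ of this stage. Otherwise put $\theta_i=0$. Define
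$$y_i=\sum_{i'\le i}\theta_{i'}f_{i'}(\xi_{i'}).$$
This is a martingale. Stage $l$ contributes at most one non-zero term, of size at most $2^{-l}$. So $|y_i|\le1$, and $y_i$ converges uniformly to a continuous function $y_\infty$ on $\Xi$.

Call an index $i$ of stage $l$ *successful* if $\theta_i=2^{-l}$ and $\xi_i\in T_i'$. Stage $l$ has a successful index with probability at least $1-2\cdot4^{-l}$. By the Borel–Cantelli lemma, almost surely all but finitely many stages have one.

*Step 2: tolerances.* All distances below are in the maximum norm. For $j\le J_i$, let $b=b_{i,j}$ be the column vector of the basis functions of level $j$ which are active on $Q_i$. For $|y|\le1$ and $0\le\theta\le1$, put
$$\Gamma=\int bb^\top d\nu_i,\qquad v=\int(y+\theta f_i)\,b\,d\nu_i.$$
The matrix $\Gamma$ is invertible by Lemma 5.5(iii) and (L). Constants are reproduced on $Q_i$, so $b^\top\Gamma^{-1}v=y+\theta P_j^{\nu_i}f_i$ on $\operatorname{supp}\nu_i$.

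By continuity there is an $\eta_i>0$, independent of $j,y,\theta$, with the following property. Suppose that $\Gamma'$ and $v'$ are entrywise within $2\eta_i$ of $\Gamma$ and $v$, and that $z'$ is within $\eta_i$ of an atom $z$ of $\nu_i$. Then $\Gamma'$ is invertible and
$$\big|b(z')^\top\Gamma'^{-1}v'-y-\theta P_j^{\nu_i}f_i(z)\big|\le1.\tag{5.12}$$
Choose $\delta_i\in(0,\eta_i]$ so small that the $\delta_i$-neighbourhood of each atom lies in $Q_i$, and that on it all entries of $b$ and $bb^\top$, for every $j\le J_i$, are within $\eta_i$ of their values at the atom.

*Step 3: the measure.* For an increasing sequence of integers $k_i$, put $x_0=0$ and
$$x_i=2^{-k_i}\big(\lfloor2^{k_i}x_{i-1}\rfloor+\xi_i\big).$$
For a history $h=(\xi_1,\dots,\xi_{i-1})$, let $L_h(z)=2^{-k_i}(\lfloor2^{k_i}x_{i-1}\rfloor+z)$. The square $L_h(Q_i)$ lies within $(B_i+1)2^{-k_i}$ of $x_{i-1}$.

Assume inductively that different histories give different points $x_{i-1}$. We can then choose $k_i$ so large that:

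1. the squares $L_h(Q_i)$ are more than $A2^{-k_i}$ apart;
2. $(B_i+1)2^{-k_i}\le2^{i'-i}\,\delta_{i'}2^{-k_{i'}}$ for all $i'<i$.

The first requirement carries the induction forward. By the second, $x_i$ converges uniformly to a map $x_\infty$ with $|x_\infty-x_i|\le\delta_i2^{-k_i}$. Thus $z_i=L_h^{-1}(x_\infty)$ lies in $Q_i$ and within $\delta_i$ of $\xi_i$.

The map $x_\infty$ is continuous and injective on $\Xi$, so it is a homeomorphism onto its compact image. Let $\mu$ be its law. Define $m(x_\infty)=y_\infty$, and extend $m$ to a continuous function with values in $[-1,1]$ by Tietze's theorem.

*Step 4: divergence.* Let $j\le J_i$. No basis function of level $k_i+j$ is active on two of the squares $L_h(Q_i)$, so the least-squares problem splits over these squares. On $L_h(Q_i)$, in the basis $b\circ L_h^{-1}$, its normal equations have the matrix and right-hand side
$$\Gamma'=\mathbb E[b(z_i)b(z_i)^\top\mid h],\qquad v'=\mathbb E[y_\infty b(z_i)\mid h].\tag{5.13}$$
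We have $|y_\infty|\le1$ and $\mathbb E[y_\infty\mid\xi_1,\dots,\xi_i]=y_{i-1}+\theta_if_i(\xi_i)$. Hence $\Gamma'$ and $v'$ are within $\eta_i$ of the quantities $\Gamma$ and $v$ for $y=y_{i-1}$ and $\theta=\theta_i$. By (5.12),
$$\big|P_{k_i+j}m(x_\infty)-y_{i-1}-\theta_iP_j^{\nu_i}f_i(\xi_i)\big|\le1.\tag{5.14}$$
For a successful index of stage $l$, it follows that $\max_{j\le J_i}|P_{k_i+j}m(x_\infty)|\ge2^l-2$. Step 1 now completes the proof. ∎

**Proof of Theorem 3.2.** Davydov's inequality [5] bounds the covariance of two variables by $10\alpha^{1/3}$ times the product of their $L^3$-norms, where $\alpha$ is their mixing coefficient. Hence, for every bounded Borel function $u$,
$$\operatorname{Var}\Big(\frac1{|I_n|}\sum_{s\in I_n}u(X(s))\Big)+\operatorname{Var}\Big(\frac1{|I_n|}\sum_{s\in I_n}Y(s)u(X(s))\Big)\le\frac{C_*\|u\|_\infty^2}{n^N},\tag{5.15}$$
where $C_*$ depends only on $N$, $c_0$, $c_1$ and $\mathbb E|Y(s)|^3$.

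Both means converge almost surely to their expectations. For $N\ge2$ this follows from Chebyshev's inequality and the Borel–Cantelli lemma. For $N=1$ the same argument applies along $n=k^2$. The gaps are negligible, because the sum of the absolute values of the terms with $k^2<s\le(k+1)^2$ has second moment $O(k^2)$.

(a) Fix $j$ and a basis of the finite-dimensional space of restrictions of $U_j$ to $\operatorname{supp}\mu$. Its Gram matrix is invertible, since the functions are continuous. Let $D_{n,j}$ be the uniform distance on $\operatorname{supp}\mu$ between the level-$j$ least-squares fit and $P_jm$. Set $D_{n,j}=\infty$ if the empirical Gram matrix is singular. By the strong law just proved, $D_{n,j}\to0$ almost surely.

Choose $n_1<n_2<\cdots$ with
$$\mathbb P\Big(\sup_{n\ge n_l}\max_{j\le l}D_{n,j}>1/l\Big)\le2^{-l}.$$
Put $j^*(n)=l$ for $n_l\le n<n_{l+1}$, and $j^*(n)=0$ for $n<n_1$. If $j(n)\le j^*(n)$, then $D_{n,j(n)}\to0$ almost surely. The claim follows from Theorem 2.2 or Theorem 2.3, since $\rho_n\to\infty$.

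(b) We use the freedom to enlarge $k_i$ in the preceding construction. For $j\le J_i$, let $n_{i,j}$ be the first $n$ with $j(n)=k_i+j$. At this sample size the empirical problem also splits over the squares $L_h(Q_i)$. Divide its normal equations on $L_h(Q_i)$ by $|I_n|\,\mu(L_h(Q_i))$. Their entries are then sample means as in (5.15), with expectations given by (5.13).

The number of these means does not depend on $k_1,k_2,\dots$. Neither do the bounds on the functions involved, because $\mu(L_h(Q_i))$ is the probability of the history $h$. So there is a constant $C_i$, independent of $k_1,k_2,\dots$ and of the field, such that some entry deviates from its expectation by more than $\eta_i$ with probability at most $C_*C_i/\min_jn_{i,j}$.

Choose $k_i$ so large that all $n_{i,j}$ exist and exceed $2^iC_i$. By the Borel–Cantelli lemma and (5.12), almost surely the following holds for all large $i$: inequality (5.14) is valid for every $\xi\in\Xi$ and every $j\le J_i$, with $m_{n_{i,j}}$ in place of $P_{k_i+j}m$. At a successful index of stage $l$, we therefore have $|\hat m_n(x_\infty)|\ge\min(\rho_n,2^l-2)$ for one of the sample sizes $n=n_{i,j}$. This lower bound tends to infinity with $l$. ∎

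## Appendix A. A Maximal Inequality for Local Projections

The following is a version of the matrix-weighted Doob inequality, see [3] and [15], and we claim no novelty for it. We include a proof because our local spaces vary from block to block. The method, a penalty parameter followed by polynomial extrapolation, is that of Culiuc and Treil [3], who credit the use of the parameter to Nazarov.

**Proposition A.1.** *Let $H_0\subseteq H_1\subseteq\cdots$ be closed subspaces of $L^2(\mu)$ with orthogonal projections $Q_j$. Suppose that each $H_j$ is the orthogonal sum of spaces $V_B\subseteq L^2(B,\mu)$ of dimension at most $D$, where $B$ runs through a countable measurable partition depending on $j$. Then*
$$\Big\|\sup_j|Q_jf|\Big\|\le(2+2D)^D\|f\|.$$

*Proof.* Fix $J$. Choose a measurable partition $E_0,\dots,E_J$ such that $|Q_jf|=\max_{i\le J}|Q_if|$ on $E_j$. Put $F_j=E_j\cup\dots\cup E_J$ and $F_{J+1}=\emptyset$.

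For $s\ge0$, let $g_j^s$ minimize $\|f-g\|^2+s\|1_{F_j}g\|^2$ over $g\in H_j$, and let $e_j(s)\in[0,\|f\|^2]$ be the minimum. Since $g_j^s\in H_{j+1}$, we have $e_{j+1}(s)\le e_j(s)-s\|1_{E_j}g_j^s\|^2$. Summing over $j$ gives
$$\Big\|\sum_{j\le J}1_{E_j}g_j^s\Big\|\le\|f\|\qquad(s\ge1).\tag{A.1}$$

On a set $B$ of the $j$-th partition, $g_j^s=(\mathrm{Id}+sT)^{-1}Q_jf$, where $T$ is the compression to $V_B$ of multiplication by $1_{F_j}$. We have $0\le T\le\mathrm{Id}$, so $1\le\det(\mathrm{Id}+sT)\le(1+s)^D$. By Cramer's rule, $\det(\mathrm{Id}+sT)\,g_j^s$ is a polynomial in $s$ of degree less than $D$, with value $Q_jf$ at $s=0$. Its $D$-th difference vanishes. Therefore, $\mu$-a.e.,
$$|Q_jf|\le(1+D)^D\sum_{s=1}^D\binom Ds|g_j^s|.$$
Multiply by $1_{E_j}$, sum over $j$, apply (A.1) and let $J\to\infty$. ∎

## Appendix B. Details on Example 4.1

We use the following standard facts [4]. After an integer shift, $\varphi=\sum_{k=0}^Ah_k\varphi(2\,\cdot-k)$ with $h_0h_A\ne0$, and the convex hull of the support of $\varphi$ is $[0,A]$. Each mother wavelet of level $j-1$ is a combination of $A+1$ consecutive basis functions of level $j$. In this appendix, orthogonality refers to Lebesgue measure.

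Let $g=\sum_ka_k\varphi(\cdot-k)\in U_0$ vanish near a point $t\in(0,1)$. We have to show that $a_k=0$ for $-A<k\le0$. Put $g_-=g1_{(-\infty,t)}$ and $g_+=g1_{(t,\infty)}$. We claim that for every $j\ge0$ both $g_-$ and $g_+$ belong to $U_j$, and that, if both are non-zero, the first level-$j$ index of $g_+$ exceeds the last level-$j$ index of $g_-$ by at least $A+1$.

For large $j$ this is true, because the coefficients of $g$ are inner products with functions of short support. Suppose it holds for some $j\ge1$. A mother wavelet of level $j-1$ is orthogonal to $g$, and it shares coefficient indices with at most one of $g_\pm$. So it is orthogonal to both, and $g_\pm\in U_{j-1}$.

Let $k_-$ be the last index of $g_-$ and $k_+$ the first index of $g_+$ at level $j-1$. At level $j$ these indices become $2k_-+A$ and $2k_+$. From $2k_+-2k_--A\ge A+1$ we get $k_+-k_-\ge A+1$. This proves the claim by downward induction.

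At level $0$, the support of $g_-$, if non-empty, ends exactly at the integer $k_-+A$, so $k_-\le-A$. Likewise, the support of $g_+$, if non-empty, begins at $k_+$, so $k_+\ge1$. Hence $a_k=0$ for $-A<k\le0$.
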